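# The Statistical Price of a Poverty Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does it matter which poverty index a transfer program minimizes? When incomes are observed, the same transfers are optimal under every convex index. I show that when incomes are noisy, the index determines how fast the best transfers can be learned. The setting is the empirical Bayes targeting model of Yamin (2026), with $n$ households, bounded incomes, independent Gaussian errors of known variance, and a budget proportional to $n$. If the budget is scarce and a share of households is nonpoor, the minimax regret under the Foster–Greer–Thorbecke index with parameter $\alpha\ge1$ has exact order $(\log\log n/\log n)^{2\alpha-1}$. Without scarcity, the exponent falls to $\alpha$. Under scarcity, a fixed menu with at least two positive benefit levels raises it to $2\alpha$, relative to the menu oracle. The nonparametric maximum likelihood rule attains all three rates. For the squared poverty gap, the previous guarantee was $O(1/\log n)$, with no lower bound. For any convex Lipschitz index, I bound regret under scarcity from both sides by errors of polynomial approximation, and I characterize the rates that some index can achieve.

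**Keywords:** Poverty targeting, Empirical Bayes, Minimax regret, Polynomial approximation.

**JEL:** I32, C14, C44

## 1 Introduction

A program that aims to reduce poverty needs a measure of poverty. If incomes are observed, the choice has little effect on policy. For every index that sums a convex function of the poverty gaps, it is optimal to raise the lowest incomes to a common floor (Bourguignon and Fields, 1990). Programs, however, work with noisy income predictions. The best allocation then depends on the distribution of incomes, which must be learned from those same predictions.

Yamin (2026) formulates this learning problem. His rule estimates the income distribution by the nonparametric maximum likelihood estimator (NPMLE) and allocates the budget optimally under the estimate. For a quadratic loss, which also penalizes income above the poverty line, its regret vanishes at a polynomial rate. For the squared poverty gap, he proves a bound of order $1/\log n$ when the budget is scarce and $(\log n)^{-1/2}$ otherwise. He also observes that the exponent on the gap is irrelevant under perfect information.

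This paper asks how the cost of learning depends on the poverty measure. Let
$$k_n:=\lceil \log n/\log\log n\rceil .$$
For the Foster–Greer–Thorbecke (FGT) index with parameter $\alpha\ge1$, I find the exact order of the minimax regret in three designs. All three assume bounded incomes, independent Gaussian errors, and a fixed budget per household. The first and third also assume that a share of households is nonpoor.

| Design | Minimax regret | Earlier upper bound ($\alpha=2$) |
|---|---|---|
| Scarce budget | $k_n^{-(2\alpha-1)}$ | $(\log n)^{-1}$ |
| No scarcity condition | $k_n^{-\alpha}$ | $(\log n)^{-1/2}$ |
| Scarce budget, menu with two or more positive levels | $k_n^{-2\alpha}$ | none |

Yamin's rule attains each rate without tuning, and one fitted prior serves every index. Measures that agree under perfect information thus have different statistical prices. Under scarcity, the poverty gap index has regret of order $k_n^{-1}$ and the squared gap has regret of order $k_n^{-3}$.

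The first rate follows from a result for every convex Lipschitz poverty measure. Regret is bounded above and below by the squared $L^2$ error of approximating the marginal loss by polynomials of degree proportional to $k_n$. This result also identifies how much a planner can gain by redesigning the index. Under scarcity, some measure achieves regret $O(n^{-(\log\log n)^{-\beta}})$ if and only if $\beta>2$.

The empirical Bayes literature has concentrated on squared error (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021; Soloff, Guntuboyina, and Sen, 2021). For bounded priors and equal variances, the sharp regret under that loss is $k_n^2/n$ (Chen and Wu, 2026). Xie (2026) shows that posterior quantiles inherit the slow rates of Gaussian deconvolution, and Kim and Sen (2026) recover polynomial rates for posterior densities by restricting the prior. These results concern estimation. As Yamin points out, estimation lower bounds do not imply targeting lower bounds, because an error need not change the allocation. In particular, an error that shifts all marginal values equally is absorbed by the shadow price of the budget. Sahoo et al. (2026) study gap-minimizing transfers in a different setting, where conditional consumption quantiles are estimated from survey data.

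The proofs build on several known ideas. The duality between moment matching and polynomial approximation comes from Lepski, Nemirovski, and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2020). Splitting a continuous decision into binary ones follows Schervish (1989), and the margin argument follows Audibert and Tsybakov (2007). The limits on approximating a function that vanishes on an interval are due to Bernstein and Beurling (see Koosis, 1988). The new steps are the reduction of budget-constrained regret to an $L^2$ error across transfer levels and a matching lower bound that holds whatever the shadow price does.

Section 2 presents the model. Section 3 derives minimax regret under scarcity. Section 4 removes scarcity and introduces benefit menus. Section 5 concludes, and Appendix A contains the proofs.

## 2 Targeting Model

### 2.1 Setup

The model is that of Yamin (2026, Appendix B), with a general loss. Household $i$ has conditional mean income $\mu_i\in[0,M]$, and the poverty line is $z\in(0,M)$. Its gap $\theta_i:=z-\mu_i$ lies in $I:=[z-M,z]$. The planner observes a noisy gap $X_i$.

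**Assumption 1 (Signals and prior).** The pairs $(\theta_i,X_i)$ are independent, $\theta_i\sim G$ for an unknown distribution $G$ on $I$, and $X_i\mid\theta_i\sim N(\theta_i,\sigma_i^2)$. The $\sigma_i$ are known and lie in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.

The budget is $B=nb$ for a fixed $b\in(0,z)$. Transfers are chosen from $\mathcal A:=\{\tau\in\mathbb R^n_+:\sum_i\tau_i\le B\}$.

**Notation.** The $N(0,s^2)$ density is $\phi_s$, and $f_{G,s}:=\phi_s*G$. Positive constants $c,C$ may change between lines. They may depend on the loss and on other fixed parameters, but not on $n$, the noise levels $\sigma_i$, or the prior within the class under discussion. Bounds are asserted for all large $n$, and $\asymp$ denotes equality up to such constants.

### 2.2 Poverty Measures

The loss from an allocation is $n^{-1}\sum_i\ell(\theta_i-\tau_i)$. I call $\ell:(-\infty,z]\to\mathbb R_+$ a *poverty measure* if it is convex and Lipschitz, vanishes on $(-\infty,0]$, and is positive on $(0,z]$. Apart from Lipschitz continuity, these are the focus, monotonicity, and weak transfer axioms (Sen, 1976). The FGT index with $\alpha\ge1$ has $\ell(u)\propto u_+^\alpha$ (Foster, Greer, and Thorbecke, 1984).

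Let $\psi$ be the left derivative of $\ell$. Normalize $\psi(z)=1$ and set $\psi=1$ beyond $z$. The $t$-th dollar paid to a household with gap $u$ lowers its loss at the rate $\psi_t(u):=\psi(u-t)$.

### 2.3 Oracle and Empirical Bayes Rules

The posterior value of the $t$-th dollar is
$$g_G(t\mid x,s):=\mathbb E_G[\psi_t(\theta_i)\mid X_i=x,\sigma_i=s],\qquad g_i(t):=g_G(t\mid X_i,\sigma_i).$$
The posterior expected loss of an allocation is therefore
$$Q_G(\tau)=Q_G(0)-\frac1n\sum_{i=1}^n\int_0^{\tau_i}g_i(t)\,dt. \tag{1}$$
The oracle knows $G$ and minimizes $Q_G$. Let $\Delta_G(\tau):=Q_G(\tau)-\min_{\mathcal A}Q_G\in[0,z]$.

**Lemma 1 (Regret dollar by dollar).** *At every data realization, there are a cutoff $\lambda\in[0,1]$ and an oracle allocation $\tau^\star\in[0,z]^n$ that spends $B$, such that $g_i(t)\ge\lambda$ for $t<\tau_i^\star$ and $g_i(t)\le\lambda$ for $t>\tau_i^\star$. For every $\tau\in\mathcal A$,*
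$$\Delta_G(\tau)\ge\frac1n\sum_{i=1}^n\int_{D_i}|g_i(t)-\lambda|\,dt, \tag{2}$$
*where $D_i$ is the interval between $\tau_i$ and $\tau_i^\star$.*

The oracle pays each dollar whose value exceeds the cutoff. Another rule incurs regret on every dollar about which it disagrees with the oracle.

The empirical Bayes rule $\hat\tau^{\rm EB}$ is any measurable minimizer of $Q_{\hat G}$ over $\mathcal A$. I write $\hat g_i$ for the posterior values under $\hat G$.

**Assumption 2 (Approximate NPMLE).** The estimate $\hat G$ is supported on $I$, and
$$\frac1n\sum_{i=1}^n\log f_{\hat G,\sigma_i}(X_i)\ge\frac1n\sum_{i=1}^n\log f_{G,\sigma_i}(X_i)-C\frac{(\log n)^2}{n}.$$

This is Yamin's condition. The exact NPMLE over distributions on $I$ satisfies it.

## 3 Minimax Regret under Scarcity

### 3.1 Regret Criterion

The Bayes regret of a rule $\delta$ and the minimax regret over a class $\mathcal G$ of priors are
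$$\operatorname{BR}(\delta,G):=\mathbb E_G\,\Delta_G(\delta(X)),\qquad \mathcal R_n(\mathcal G):=\inf_\delta\sup_{G\in\mathcal G}\operatorname{BR}(\delta,G).$$
The infimum is over all measurable maps from the data to $\mathcal A$. Every bound below holds for every vector of noise levels allowed by Assumption 1, including equal ones.

Fix $0<\eta<\min\{1/2,\,M-z,\,z-b\}$ and define
$$\mathcal G_\eta:=\{G:\ G(\theta\ge b+\eta)\ge\eta,\quad G(\theta\le-\eta)\ge\eta\}.$$
The first restriction is a uniform version of Yamin's scarcity assumption: some households have gaps larger than the budget per household. The second says that some households are clearly nonpoor. For $G_0\in\mathcal G_\eta$ and $\kappa\in(0,1)$, let $\mathcal N(G_0,\kappa)$ be the set of priors $(1-\kappa)G_0+\kappa H$, where $H$ is any distribution on $I$.

### 3.2 General Poverty Measures

For $0<y\le z$, define
$$E_k(y):=\min_{\deg p\le k}\|\psi-p\|_{L^2[-M,y]},$$
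where the minimum is over polynomials.

**Proposition 1 (Regret and Polynomial Approximation).** *Let Assumptions 1 and 2 hold, and let $\ell$ be any poverty measure.*

*(i) The empirical Bayes rule satisfies*
$$\sup_{G\in\mathcal G_\eta}\operatorname{BR}(\hat\tau^{\rm EB},G)\le C\,E_{k_n/2}(z)^2.$$

*(ii) For every $y\in(0,b)$,*
$$\mathcal R_n(\mathcal G_\eta)\ge c\,E_{Ck_n}(y)^2 .$$
*The same bound holds with $\mathcal G_\eta$ replaced by any neighborhood $\mathcal N(G_0,\kappa)$. The bound for $\mathcal G_\eta$ also holds for any given $y\in[b,z)$ if $\eta$ is small enough.*

The statistical fact behind both bounds is that the data reveal about $k_n$ moments of $G$. The planner can learn posterior expectations of polynomials up to that degree, and the remainder $\psi-p$ is what causes mistakes.

The allocation problem explains why the remainder enters through its $L^2$ norm. Suppose the value of the $t$-th dollar is misjudged by $\epsilon(t)$. That dollar is misallocated only for households whose value lies within about $\epsilon(t)$ of the cutoff. Because values rise with the signal, these households form a share of order $\epsilon(t)$, and each mistake costs about $\epsilon(t)$. Total regret is of order $\int\epsilon(t)^2dt$.

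The lower bound must rule out the possibility that a change in the cutoff cancels the error. The focus axiom provides the argument. I perturb the prior near the gap $y$ without changing its low moments. Dollars paid well beyond $y$ are worthless to the perturbed households, so the value of those dollars barely moves. Any appreciable change in the cutoff then misallocates these later dollars, while an unchanged cutoff misallocates the earlier ones.

### 3.3 Foster–Greer–Thorbecke Indices

For FGT indices, the two bounds match.

**Proposition 2 (Exact FGT Rate).** *Let Assumptions 1 and 2 hold, and let $\ell(u)\propto u_+^\alpha$ with $\alpha\ge1$. Then*
$$\mathcal R_n(\mathcal G_\eta)\asymp\sup_{G\in\mathcal G_\eta}\operatorname{BR}(\hat\tau^{\rm EB},G)\asymp\left(\frac{\log\log n}{\log n}\right)^{2\alpha-1}.$$
*The lower bound also holds on every neighborhood $\mathcal N(G_0,\kappa)$.*

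To interpret the exponent, let $h=1/k_n$. The data cannot resolve the shape of a cluster of incomes at scales below $h$. This makes the value of a dollar uncertain by $h^{\alpha-1}$, but mainly for transfer levels within $h$ of the cluster. Squaring the error and multiplying by the width of that window gives $h^{2\alpha-1}$. An argument based on the largest error across transfer levels misses the last factor of $h$.

**Remark 1 (Fixed Priors).** The rate is also sharp for priors that do not vary with $n$. Fix sequences of rules and noise vectors, and a positive sequence $\rho_n\to0$. For each integer $j$, consider the priors with $\operatorname{BR}\le j\rho_nk_n^{1-2\alpha}$ for all $n\ge j$. This set is closed in total variation, because Bayes regret is continuous in that metric for each $n$. It has empty interior, because every ball contains a set $\mathcal N(G_0,\kappa)$ for some $\eta$. By Baire's theorem, the priors at which regret is $O(\rho_nk_n^{1-2\alpha})$ form a meager set.

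### 3.4 Attainable Rates

Smoother indices are learned faster. The focus axiom limits this gain, since the loss must vanish above the poverty line and be positive below it. The next result locates the limit.

**Proposition 3 (Attainable Rates).** *Let Assumptions 1 and 2 hold, and let $r_n\in(0,1]$ be nonincreasing. There is a poverty measure with $\mathcal R_n(\mathcal G_\eta)=O(r_n)$ if and only if*
$$\sum_{k\ge1}\frac{\log(1/r_{k^k})}{k^2}<\infty. \tag{3}$$
*When (3) holds, the empirical Bayes rule has regret $O(r_n)$ for a measure $\ell(u)\propto\mathbb E(u-S)_+^2$, where the random variable $S\ge0$ can be bounded by any given positive number.*

For $r_n=n^{-(\log\log n)^{-\beta}}$, the terms of (3) are of order $k^{-1}(\log k)^{1-\beta}$. This rate is thus attainable exactly when $\beta>2$. The measures that attain it average the squared poverty gap over a narrow band of poverty lines $z-S$.

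## 4 Program Design

### 4.1 Budgets without Scarcity

Scarcity keeps the cutoff away from zero. The next result shows that it affects the best possible rate whenever $\alpha>1$.

**Proposition 4 (FGT Rate without Scarcity).** *Let Assumptions 1 and 2 hold, let $\ell(u)\propto u_+^\alpha$ with $\alpha\ge1$, and let $\mathcal G_{\rm all}$ contain all distributions on $I$. Then*
$$\mathcal R_n(\mathcal G_{\rm all})\asymp\sup_{G\in\mathcal G_{\rm all}}\operatorname{BR}(\hat\tau^{\rm EB},G)\asymp\left(\frac{\log\log n}{\log n}\right)^{\alpha}.$$

For $\alpha>1$, the least favorable priors in the proof make half of the households nonpoor and give the rest gaps close to $b$. The program can then almost eliminate poverty, and a nonvanishing share of transfers falls in the window where values are uncertain. For $\alpha=2$, the upper bound improves both of Yamin's bounds without using scarcity or a nonpoor share.

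### 4.2 Fixed Benefit Menus

Now restrict each transfer to a menu $0=c_0<c_1<\dots<c_J\le z$. The oracle minimizes $Q_G$ over affordable menu allocations, and the rule $\hat\tau^{\rm EB}_{\mathcal C}$ minimizes $Q_{\hat G}$ over them. Define $\operatorname{BR}^{\mathcal C}$ and $\mathcal R_n^{\mathcal C}$ relative to this oracle. Yamin (2026, Appendix C) studies such menus under quadratic loss, where his guarantee is weaker than for continuous transfers. Under an FGT objective, the menu improves the rate.

**Proposition 5 (FGT Rate with a Menu).** *Let Assumptions 1 and 2 hold, let $\ell(u)\propto u_+^\alpha$ with $\alpha\ge1$, and suppose $J\ge2$ and $b<c_J$. For all sufficiently small $\eta$,*
$$\mathcal R_n^{\mathcal C}(\mathcal G_\eta)\asymp\sup_{G\in\mathcal G_\eta}\operatorname{BR}^{\mathcal C}(\hat\tau^{\rm EB}_{\mathcal C},G)\asymp\left(\frac{\log\log n}{\log n}\right)^{2\alpha}.$$

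A menu requires the planner to value whole steps. Averaging over a step reduces the uncertainty from $h^{\alpha-1}$ to $h^\alpha$, and regret is the square of this error. The result concerns the cost of learning only, since the menu oracle itself does weakly worse than the unrestricted oracle.

## 5 Conclusion

Convex poverty measures agree on what to do with known incomes, but they differ in how quickly a program can learn what to do with noisy ones. For FGT indices, the minimax regret is a power of $\log\log n/\log n$, with an exponent set by the index, the scarcity of funds, and the benefit structure. The NPMLE rule is rate optimal in each case. Faster uniform rates for these indices therefore require further information or further restrictions on the income distribution.

The results have limits. They give orders of magnitude, and because $k_n$ grows slowly, constants will matter at realistic sample sizes. For a general measure, the bounds in Proposition 1 use different degrees and intervals, so they need not match up to constants. The analysis also evaluates poverty at conditional mean income, and it excludes correlated errors and nonconvex measures such as the headcount ratio.

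## Appendix A Proofs and Supporting Results

I use three sets of facts throughout.

*Posterior weights.* Given a signal $x$ and a noise level $s$, let $w(u):=\exp(xu/s^2-u^2/(2s^2))$. Under any prior $H$ on $I$, the posterior has density $w/\int w\,dH$ with respect to $H$. This density lies between $1/A(x)$ and $A(x)$, where $A(x):=e^{C(1+|x|)}$. Uniformly in $H$ and $s$, the density $f_{H,s}(x)$ is at most $Ce^{-cx^2}$ and is bounded away from zero on compact sets.

*Polynomial inequalities.* If $p$ has degree at most $k$, the Nikolskii and Bernstein–Walsh inequalities give
$$\sup_{[-1,1]}|p|\le(k+1)\|p\|_{L^2[-1,1]},\qquad |p(\zeta)|\le\big|\zeta+\sqrt{\zeta^2-1}\big|^k\sup_{[-1,1]}|p|, \tag{4}$$
where $\zeta\in\mathbb C$ and the root is chosen to make the modulus at least one. I apply them to other intervals by rescaling.

*Values of dollars.* Lemma 1 and Lemmas A.2–A.5 use only formula (1) and the following properties of $\psi_t$.

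**(V)** The function $\psi_t(u)\in[0,1]$ is nonincreasing in $t\ge0$ and nondecreasing in $u$. It vanishes if $u\le0$ or $t>z$. For some $z^*\in(b,z]$, it is positive whenever $t<\min\{u,z^*\}$.

A poverty measure satisfies (V) with $z^*=z$. The proof of Proposition 5 uses a different choice of $\psi_t$.

### A.1 Proofs of Main-Text Results

**Proof of Lemma 1.** Let $\lambda$ be the least $l\ge0$ for which the sets $\{t\in[0,z]:g_i(t)>l\}$ have total length at most $B$. The sets $\{t\in[0,z]:g_i(t)\ge\lambda\}$ have total length at least $B$. This follows from minimality if $\lambda>0$, and from $nz>B$ if $\lambda=0$. Both kinds of sets are initial intervals. Choose each $\tau_i^\star$ between their lengths so that $\sum_i\tau^\star_i=B$. By (1),
$$Q_G(\tau)-Q_G(\tau^\star)=\frac1n\sum_i\int_{D_i}|g_i-\lambda|\,dt+\frac\lambda n\Big(B-\sum_i\tau_i\Big).$$
This gives both optimality and (2). ∎

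**Proof of Proposition 1.** (i) Let $p$ attain $E_{k_n/2}(z)$. By (4), $|p|\le Ck_n$ on $[-M,z]$, an interval that contains $u-t$ for all $u\in I$ and $t\in[0,z]$. Apply Lemma A.1 to $p(\cdot-t)$ and bound the remainder by the posterior weights. With probability $1-O(1/n)$, for all $i$ and $t\in[0,z]$,
$$|\hat g_i(t)-g_i(t)|\le A(X_i)\epsilon(t)+n^{-1/5},\qquad \epsilon(t):=\int|\psi-p|(u-t)\,d(G+\hat G)(u).$$
Minkowski's inequality gives $\|\epsilon\|_{L^2[0,z]}\le2E_{k_n/2}(z)$. Lemma A.3 bounds regret by $CE_{k_n/2}(z)^2+Cn^{-1/5}$, and Lemma A.7(i) absorbs the second term.

(ii) Choose $y<t_1<\bar t<z$, with $\bar t<b$ if $y<b$. For small $a$, take $\nu_k$ and $q$ from Lemma A.6. In the notation of Lemma A.5,
$$T\nu_k(y-v)=\psi(v)-q(v)+O(2^{-k}),\qquad v\in[-M,y].$$
Hence $\Omega_k(a)\ge cE_{Ck}(y)-C2^{-k}$. By Lemma A.7(i), $\Omega_k(a)\ge cE_{Ck}(y)\ge e^{-o(k)}$. Lemma A.5 now gives the claims for $\mathcal N(G_0,\kappa)$ and for small $\eta$.

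Finally, take an allowed $\eta'>\eta$ and $G_0\in\mathcal G_{\eta'}$. Then $\mathcal N(G_0,1-\eta/\eta')\subset\mathcal G_\eta$, which gives the claim for $y<b$ and every allowed $\eta$. ∎

**Proof of Proposition 2.** Combine Proposition 1, with $y=b/2$, and Lemma A.7(ii). ∎

**Proof of Proposition 3.** Put $\omega(k):=\log(1/r_{k^k})$, a nondecreasing sequence.

*Necessity.* Beurling's theorem (Koosis, 1988, Chapter VII.B) states the following. Let a continuous function on a compact interval have errors $e_k$ of best uniform approximation by polynomials of degree $k$. If it vanishes on a set of positive measure but not identically, then $\sum_kk^{-2}\log^+(1/e_k)<\infty$.

Apply this to $\ell$ on $[-M,b/2]$. Integrating an approximation of $\psi$ gives $e_{k+1}\le CE_k(b/2)$, so $\sum_kk^{-2}\log^+(1/E_k(b/2))<\infty$. For $n=k^k$ with $k\ge3$, we have $k_n\le k$. If $\mathcal R_n=O(r_n)$, Proposition 1(ii) therefore gives $\omega(k)\le2\log(1/E_{Ck}(b/2))+C$. This proves (3).

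*Sufficiency.* I use the classical construction of a smooth function by repeated convolution of uniform laws. Let $q_j:=\lceil\omega(2^{j+4})\rceil+1$. By (3) and monotonicity, $\sum_jq_j2^{-j}<\infty$. Let $S$ be a sum of independent variables, of which $q_j$ are uniform on $[0,a_j]$ for each $j\ge j_0$, where $a_j:=2e\pi M2^{-j}$. Taking $j_0$ large makes $S$ as small as desired. Also $\Pr(S<u)>0$ for every $u>0$, so $\ell(u)\propto\mathbb E(u-S)_+^2$ is a poverty measure.

Differentiating a convolution with the uniform law on $[0,a_j]$ produces a difference quotient with step $a_j$. Thus $|\psi^{(q_j)}|\le C(2/a_j)^{q_j}$ on $[-M,z]$. Jackson's theorem (Cheney, 1966, Chapter 4) bounds the uniform error at degree $k\ge2q$ by $(\pi M/k)^q\sup|\psi^{(q)}|$. For $2^j\le k<2^{j+1}$ and large $j$, it gives
$$E_k(z)\le Ce^{-q_j}\le Ce^{-\omega(8k)}.$$
At $k=\lfloor k_n/2\rfloor$, we have $(8k)^{8k}\ge n$ for large $n$, so $E_{k_n/2}(z)\le Cr_n$. Proposition 1(i) completes the proof. ∎

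**Proof of Proposition 4.** *Upper bound.* By Jackson's theorem, $\ell$ is within $Ck_n^{-\alpha}$ of a polynomial of degree at most $k_n/2$, uniformly on $[-M,z]$. Transfers above $z$ leave zero loss under both priors. Lemma A.1 thus gives $\sup_{\mathcal A}|Q_G-Q_{\hat G}|\le Ck_n^{-\alpha}$ with probability $1-O(1/n)$. The regret $\Delta_G(\hat\tau^{\rm EB})$ is at most twice this supremum.

*Lower bound.* For $\alpha=1$, use Proposition 2. For $\alpha>1$, choose units with $z=1$ and fix $a<\min\{b,1-b\}$. Take $\nu_{3k_n}$ and $N$ from Lemma A.6, and put $h:=1/N\asymp1/k_n$. Let $H_\pm$ be the normalized positive and negative parts of $\nu_{3k_n}$, shifted by $b$. The priors
$$G_\pm:=\tfrac12\delta_{z-M}+\tfrac12H_\pm$$
share their first $3k_n$ moments. Write $H_\pm$ as the law of $b+hU_\pm$, and define
$$\gamma_{n,\pm}(v):=\mathbb E(U_\pm-v)_+^{\alpha-1},\qquad \tilde g_\pm(v\mid x,s):=h^{1-\alpha}g_{G_\pm}(b+hv\mid x,s).$$
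By Lemma A.6(iii), the laws of $U_\pm$ converge to the normalized positive and negative parts of $\nu_\infty$. Let $\gamma_\pm$ be the resulting limits of $\gamma_{n,\pm}$.

*Step 1: The cutoff is of order $h^{\alpha-1}$.* Under $G_+$, put $\tilde\lambda:=h^{1-\alpha}\lambda$ and $v_i:=(\tau_i^\star-b)/h$, so that $\sum_iv_i=0$. The posterior weights give
$$\frac{\gamma_{n,+}(v)}{2A(x)}\le\tilde g_+(v\mid x,s)\le A(x)\gamma_{n,+}(v).$$
The moments of $U_+$ are bounded, so $\gamma_{n,+}(v)\le C/v$ for $v>0$. Its atom at zero gives $\gamma_{n,+}(v)\ge c|v|^{\alpha-1}$ for $v<0$. Lemma 1 then implies
$$-\big(CA(X_i)\tilde\lambda\big)^{1/(\alpha-1)}\le v_i\le CA(X_i)/\tilde\lambda. \tag{5}$$

With probability $1-O(1/n)$, the sample means of $A(X_i)$ and $A(X_i)^{1/(\alpha-1)}$ are at most $C$. At least half of the households then have $A(X_i)\le2C$. We also have $\gamma_{n,+}(-1)\le C$ and, by Lemma A.6(iii), $\gamma_{n,+}(1)\ge c$. If $\tilde\lambda$ were sufficiently large, these households would have $v_i\le-1$, and (5) would give $\sum_iv_i<0$. If it were sufficiently small, they would have $v_i\ge1$, and (5) would give $\sum_iv_i>0$. Hence $\tilde\lambda\in[c,C]$.

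*Step 2: The oracles disagree.* By Lemma A.4, it suffices to bound $h^{-\alpha}\Gamma(h^{\alpha-1}l_+,h^{\alpha-1}l_-,s)$ away from zero, uniformly over $l_+\in[c,C]$, $l_-\ge0$, and $s$. This quantity equals
$$\int_{-b/h}^{(1-b)/h}\!\!\int m(\tilde g_+-l_+,\ \tilde g_--l_-)\,f_{G_+,s}(x)\,dx\,dv .$$
Suppose it tends to zero along a subsequence. Pass to limits $l_+\in(0,\infty)$, $l_-\in[0,\infty]$, and $s$. Pointwise,
$$\tilde g_\pm\to\varpi(x)\gamma_\pm(v),\qquad \varpi(x):=\frac{\phi_s(x-b)}{\phi_s(x-b)+\phi_s(x-z+M)},$$
and $\varpi$ has range $(0,1)$. By Fatou's lemma and continuity, $\varpi\gamma_+-l_+$ and $\varpi\gamma_--l_-$ never have strictly opposite signs.

As $v\to-\infty$, both $\gamma_\pm(v)$ are asymptotic to $|v|^{\alpha-1}$. For all sufficiently negative $v$, the first expression thus changes sign as $\varpi$ varies, and the second must have the same zero. It follows that $l_-\in(0,\infty)$ and $\gamma_+(v)/l_+=\gamma_-(v)/l_-$. Letting $v\to-\infty$ gives $l_+=l_-$. Then $\int(u-v)_+^{\alpha-1}d\nu_\infty(u)=0$ for all sufficiently negative $v$, contradicting Lemma A.6(iii). ∎

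**Proof of Proposition 5.** Redefine
$$\psi_t(u):=\frac{\ell(u-c_{j-1})-\ell(u-c_j)}{c_j-c_{j-1}}\quad\text{for }t\in[c_{j-1},c_j),\qquad \psi_t:=0\quad\text{for }t\ge c_J.$$
Then (V) holds with $z^*=c_J$. Formula (1) now defines a relaxed objective on $\mathcal A$ that equals the true posterior loss at menu allocations.

In the proof of Lemma 1, all but one of the $\tau_i^\star$ can be chosen at endpoints of their allowed ranges. Those endpoints are menu levels or $z$. Lowering $z$ to $c_J$ costs nothing in the relaxed problem, and rounding the remaining transfer down costs at most $z/n$. Under any prior, the relaxed and menu minima therefore differ by at most $z/n$.

For the upper bound, each $\psi_t$ is uniformly within $Ck_n^{-\alpha}$ of a polynomial of degree at most $k_n/2$ on $I$. Lemmas A.1 and A.3, with $\epsilon(t)=Ck_n^{-\alpha}$, give regret $O(k_n^{-2\alpha})$.

For the lower bound, use Lemma A.5(b) with $y=0$, $t_1=c_1$, and $\bar t\in(c_1,c_2)$. For $a<c_1$, the function $T\nu$ equals $c_1^{-1}\int\ell\,d\nu$ on $[0,c_1)$ and vanishes elsewhere. By Lemma A.6(iii), choose $v$ with $\int(v+u)_+^\alpha d\nu_\infty(u)\ne0$. Construct $\nu_k$ with half-width $a/2$ and shift it by $v/N$. For large $k$, the shifted measure is supported in $[-a,a]$, and it has the same vanishing moments. Since
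$$\int(v/N+u)_+^\alpha\,d\nu_k(u)=N^{-\alpha}\Big(\int(v+u)_+^\alpha\,d\nu_\infty(u)+o(1)\Big),$$
we get $\Omega_k(a)\ge ck^{-\alpha}$. Hence $\mathcal R_n^{\mathcal C}(\mathcal G_\eta)\ge ck_n^{-2\alpha}-z/n$. ∎

### A.2 Supporting Lemmas

**Lemma A.1 (Posterior expectations of polynomials).** *Under Assumptions 1 and 2, with probability $1-O(1/n)$ uniformly in $G$, every polynomial $p$ of degree at most $k_n/2$ satisfies*
$$\max_i\big|\mathbb E_{\hat G}[p(\theta_i)\mid X_i]-\mathbb E_G[p(\theta_i)\mid X_i]\big|\le n^{-2/9}\sup_I|p|.$$

*Proof.* I use the Hellinger bound of Soloff, Guntuboyina, and Sen (Theorem 7, numbered 6 in the first arXiv version), as specialized by Yamin (2026, Appendix E). Under Assumptions 1 and 2, with probability at least $1-2n^{-8}$,
$$\frac1n\sum_i\Big\|\sqrt{f_{G,\sigma_i}}-\sqrt{f_{\hat G,\sigma_i}}\Big\|_2^2\le\delta_n^2,\qquad \delta_n:=\frac{C\log n}{\sqrt n}.$$
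On this event, choose a noise level $s$ whose term is at most $\delta_n^2$. For standard normal $Z$, the polynomial $h_j(x):=\mathbb E(x+\mathrm isZ)^j$ satisfies $\int h_jf_{H,s}=\int u^jdH$ and $\int h_j^2f_{H,s}\le(C_1j)^j$ for every $H$ on $I$. Cauchy–Schwarz gives
$$\Big|\int u^j\,d(G-\hat G)\Big|\le\min\{2\delta_n(C_1j)^{j/2},\ 2M^j\}.$$
Let $r:=2\sqrt{2C_1k_n}$. Use the first bound for $j\le2k_n$ and the second for $j>2k_n$. Since $k_n\log k_n\sim\log n$, we have $(M/r)^{2k_n}=n^{-1+o(1)}$. Cauchy's coefficient estimate then gives, for every entire function $F$,
$$\Big|\int F\,d(G-\hat G)\Big|\le5\delta_n\max_{|\zeta|=r}|F(\zeta)|.$$

Normalize $\sup_I|p|=1$, and take $F:=(p-\mathbb E_{\hat G}[p\mid X_i])\,w$, with $w$ evaluated at $(X_i,\sigma_i)$. The difference in the lemma equals $|\int F\,d(G-\hat G)|/\int w\,dG$. With probability $1-O(1/n)$, all $|X_i|\le C\sqrt{\log n}$. Then $\max_{|\zeta|=r}|w|$ and $1/\int w\,dG$ are both at most $n^{o(1)}$. By (4), $\max_{|\zeta|=r}|p|\le(Cr)^{k_n/2}=n^{1/4+o(1)}$. The difference is therefore at most $n^{-1/4+o(1)}$. ∎

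**Lemma A.2 (Cutoff and slope).** *There are constants $\underline\lambda>0$ and $L\ge1$ such that every $G\in\mathcal G_\eta$ has the following properties.*

*(i) $\lambda\ge\underline\lambda$ with probability $1-O(1/n)$.*

*(ii) $c\,g_G(t\mid x,s)/A(x)\le\partial_xg_G(t\mid x,s)\le L$.*

*(iii) $g_G(t\mid x,s)\le Ce^{cx}$ for $x\le0$.*

*Proof.* Part (i) follows Yamin's argument for the squared gap. Fix $t_0$ with $b<t_0<\min\{b+\eta,z^*\}$. For large $x_0$, Chebyshev's inequality shows that more than $nb/t_0$ signals lie in $[-x_0,x_0]$ with probability $1-O(1/n)$. These households have
$$g_i(t_0)\ge\underline\lambda:=\eta\,\psi_{t_0}(b+\eta)/A(x_0).$$
If $\lambda<\underline\lambda$, each receives at least $t_0$, which exceeds the budget.

For (ii), $s^2\partial_xg_G=\operatorname{Cov}(\psi_t(\theta),\theta\mid x)\le M$. With $\theta,\theta'$ independent posterior draws, this covariance equals
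$$\mathbb E\big[(\psi_t(\theta)-\psi_t(\theta'))(\theta-\theta')\mathbf 1\{\theta'<\theta\}\big].$$
The integrand is nonnegative. Restricting it to $\theta'\le-\eta$ and $\theta>0$ gives the lower bound $\eta\,g_G\Pr(\theta'\le-\eta\mid x)\ge\eta^2g_G/A(x)$.

For (iii), if $x\le0$, then $w\le1$ on $u>0$, while $\int w\,dG\ge ce^{\eta|x|/s^2}$. ∎

**Lemma A.3 (From errors to regret).** *Let $G\in\mathcal G_\eta$, and let $\hat\tau$ minimize $Q_{\hat G}$ over $\mathcal A$ to within $z/n$. Suppose that, with probability $1-O(1/n)$,*
$$|\hat g_i(t)-g_i(t)|\le A(X_i)\epsilon(t)+n^{-1/5}\quad\text{for all }i\text{ and }t\in[0,z],$$
*where $\epsilon\ge0$ may depend on the data and $\|\epsilon\|_{L^2[0,z]}\le\epsilon_n$ for a nonrandom $\epsilon_n$. Then $\operatorname{BR}(\hat\tau,G)\le C\epsilon_n^2+Cn^{-1/5}$.*

*Proof.* We may assume $\epsilon\le1$, because $|\hat g_i-g_i|\le1\le A$. Near-optimality of $\hat\tau$ and (1) give
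$$\Delta_G(\hat\tau)\le\frac1n\sum_i\int_{D_i}|\hat g_i-g_i|\,dt+\frac zn.$$
Double this inequality and subtract (2). On the event in the lemma,
$$\Delta_G(\hat\tau)\le\int_0^z\Phi_t(\lambda,\epsilon(t))\,dt+Cn^{-1/5},\qquad \Phi_t(l,e):=\frac1n\sum_i\big(2A(X_i)e-|g_i(t)-l|\big)_+. \tag{6}$$

First fix $l\in[\underline\lambda,1]$ and $e\ge0$. For each integer $j$, let $A_j$ be the maximum of $A$ on $[j,j+1]$. The set $\{x\in[j,j+1]:|g_G(t\mid x,s)-l|\le d\}$ has length at most $CA_jd$. For $d\le\underline\lambda/2$, this follows from Lemma A.2(ii), and otherwise it is trivial. Taking $d=2A_je$ gives
$$\mathbb E\,\Phi_t(l,e)\le Ce^2\sum_{j\in\mathbb Z}A_j^3\exp(-cj^2)\le Ce^2.$$

To allow random arguments, place a grid of mesh $n^{-1/4}$ on $[\underline\lambda,1]\times[0,3]$. It has $O(n^{1/2})$ points, and $\Phi_t$ has variance $O(1/n)$ at each. The largest deviation $W_t$ of $\Phi_t$ from its mean on the grid thus satisfies $\mathbb EW_t\le Cn^{-1/4}$.

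Given $l\in[\underline\lambda,1]$ and $e\in[0,1]$, choose a grid point with $|l'-l|\le n^{-1/4}$ and $n^{-1/4}\le e'-e\le2n^{-1/4}$. Since $A\ge1$,
$$\Phi_t(l,e)\le\Phi_t(l',e')\le Ce^2+Cn^{-1/2}+W_t.$$
Insert this in (6), use Lemma A.2(i), and take expectations. The exceptional events contribute $O(1/n)$. ∎

For the lower bounds, let $m(u,v):=\min\{|u|,|v|\}\mathbf 1\{uv<0\}$, which is 1-Lipschitz in each argument. Given two priors $G_\pm$, abbreviate $g_\pm:=g_{G_\pm}$ and define
$$\Gamma(l_+,l_-,s):=\int_0^z\!\!\int m\big(g_+(t\mid x,s)-l_+,\ g_-(t\mid x,s)-l_-\big)f_{G_+,s}(x)\,dx\,dt.$$

**Lemma A.4 (Two priors).** *Let $G_\pm$ be priors on $I$, possibly depending on $n$, with equal moments of all orders below $3k_n$. Suppose that, under $G_+$, its oracle's cutoff lies in a nonrandom set $\Lambda_n\subset[0,1]$ with probability $1-O(1/n)$. Then every rule satisfies*
$$\max_\pm\operatorname{BR}(\delta,G_\pm)\ge\frac14\inf_{l_+\in\Lambda_n,\ l_-\in[0,1]}\frac1n\sum_i\Gamma(l_+,l_-,\sigma_i)-n^{-1/5}.$$

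*Proof.* Evaluate both oracles at the same data, with cutoffs $\lambda_\pm$. If $g_{+,i}(t)-\lambda_+$ and $g_{-,i}(t)-\lambda_-$ have opposite signs, then $t$ lies between the two oracle transfers. For any $\tau$, it therefore belongs to one of the two intervals $D_i$. By (2),
$$\Delta_{G_+}(\tau)+\Delta_{G_-}(\tau)\ge S_n(\lambda_+,\lambda_-),\qquad S_n(l_+,l_-):=\frac1n\sum_i\int_0^zm(g_{+,i}-l_+,\,g_{-,i}-l_-)\,dt.$$
The summands are independent, bounded, and uniformly Lipschitz in $(l_+,l_-)$. Under $G_+$, their means are $\Gamma(l_+,l_-,\sigma_i)$. The grid argument of Lemma A.3 gives $\mathbb E\sup|S_n-\mathbb ES_n|\le Cn^{-1/4}$. The supremum is thus at most $n^{-1/5}$ with probability tending to one.

Next expand $\phi_s(x-u)=\phi_s(x)\sum_j\mathrm{He}_j(x/s)(u/s)^j/j!$ in Hermite polynomials. Since $\mathbb E|\mathrm{He}_j(Z)|\le\sqrt{j!}$,
$$\|f_{G_+,s}-f_{G_-,s}\|_1\le2\sum_{j\ge3k_n}\frac{(M/s)^j}{\sqrt{j!}}=n^{-3/2+o(1)}.$$
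The two laws $P_\pm$ of the full sample therefore have total variation distance $o(1)$.

The event on which $\lambda_+\in\Lambda_n$ and $\sup|S_n-\mathbb ES_n|\le n^{-1/5}$ eventually has mass at least $1/2$ under $\min(P_+,P_-)$. Integrating the first display over that event proves the claim. ∎

For a fixed gap $y$ and a signed measure $\nu$ on $[-a,a]$, let $T\nu(t):=\int\psi_t(y+u)\,d\nu(u)$. With $\|\nu\|$ the total variation norm, define
$$\Omega_k(a):=\sup\Big\{\|T\nu\|_{L^2[0,\infty)}:\ \|\nu\|\le1,\ \int u^jd\nu=0\text{ for }0\le j<k\Big\}.$$
This sequence is nonincreasing and at most $\sqrt z$. For $k<0$, set $\Omega_k:=\Omega_0$.

**Lemma A.5 (Lower bound with an unknown cutoff).** *Let $0\le y\le t_1<\bar t<z^*$. Suppose the functions $\psi_t$ with $t>t_1$ vanish on a common neighborhood of $y$, and $\Omega_k(a)\ge e^{-o(k)}$ for every small $a$. Then, for every sufficiently small $a$,*
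$$\mathcal R_n(\mathcal G)\ge c\,\Omega_{4k_n}(a)^2$$
*in each of two cases: (a) $\bar t<b$ and $\mathcal G=\mathcal N(G_0,\kappa)$; (b) $\mathcal G=\mathcal G_\eta$ with $\eta$ small enough.*

*Proof. Step 1: The $\bar t$-th dollar is sometimes paid.* I show that $\mathcal G$ contains a neighborhood $\mathcal N=\mathcal N(G_0,\kappa)$ with the following property for some $x_0$. Under each $G\in\mathcal N$, with probability $1-O(1/n)$, the oracle's cutoff belongs to
$$\Lambda_n(G):=\big\{l\ge\underline\lambda:\ g_G(\bar t\mid x_0,\sigma_i)\ge l\text{ for at least }cn\text{ indices }i\big\}.$$
Lemma A.2 applies throughout any such neighborhood, with a smaller $\eta$ if necessary, and it gives $\lambda\ge\underline\lambda$.

In case (a), oracle transfers average $b$ and are at most $z$. At least $n(b-\bar t)/z$ of them therefore exceed $\bar t$. For large $x_0$, fewer than half that many signals exceed $x_0$, with probability $1-O(1/n)$. The remaining households in this group satisfy $g_G(\bar t\mid x_0,\sigma_i)\ge g_i(\bar t)\ge\lambda$.

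In case (b), take $G_0:=(1-\kappa)\delta_{z-M}+\kappa\delta_z$. Put $u_1:=(\bar t+z)/2$ and $l_0:=\psi_{\bar t}(u_1)/2>0$. Choose $x_1$, independently of $\kappa$, so that fewer than $nb/z$ signals lie outside $[-x_1,x_1]$ with probability $1-O(1/n)$. Every $G\in\mathcal N$ has $G(\theta>0)\le2\kappa$. For small $\kappa$, households with $|X_i|\le x_1$ thus have $g_i(0)\le2\kappa A(x_1)\le l_0$. If $\lambda>l_0$, they would receive nothing and the budget could not be spent. Hence $\lambda\le l_0$.

Each such $G$ also has an atom of mass at least $\kappa/2$ at $z$. It follows that $\Pr_G(\theta\ge u_1\mid x)\to1$ uniformly as $x\to\infty$, so $g_G(\bar t\mid x_0,s)\ge l_0$ for large $x_0$. Finally, $\mathcal N\subset\mathcal G_\eta$ for small $\eta$.

In both cases, use Lemma A.2(iii) to enlarge $x_0$ until $g_G(t\mid-x_0,s)<\underline\lambda$ for all $t$ and $s$.

*Step 2: The perturbation.* Write
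$$\phi_s(x-y-u)=\phi_s(x-y)\sum_{j\ge0}\beta_j(x,s)u^j.$$
Here $\beta_0=1$, and Cauchy's estimate on the unit circle gives $|\beta_j|\le C_2$ for $|x|\le x_0$. Take $a\le1/4$ so small that $C_2\sum_{j\ge1}(2a)^j\le1/4$ and $[y-a,y+a]\subset I$. Require also that $\psi_t$ vanish on this interval for $t>t_1$. I suppress $a$ in $\Omega_k(a)$.

Choose $k$ to maximize $2^k\Omega_k$ over $0\le k\le4k_n$. Then
$$\Omega_{k-j}\le2^j\Omega_k\quad\text{for all }j\ge0. \tag{7}$$
Moreover, $2^k\sqrt z\ge2^{4k_n}e^{-o(k_n)}$, so $k\ge3k_n$ for large $n$.

Choose $\nu$ as in the definition of $\Omega_k$, with $\|\nu\|=1$ and $\|T\nu\|_2\ge\Omega_k/2$. The measure $u^j\nu$ has norm at most $a^j$, and its moments of order below $k-j$ vanish. By (7),
$$\|T(u^j\nu)\|_2\le(2a)^j\Omega_k. \tag{8}$$
Let $H_\pm$ be the probability measures $2\nu^\pm$, shifted by $y$, and put $G_\pm:=(1-\kappa)G_0+\kappa H_\pm$. These priors belong to $\mathcal N$ and satisfy the moment condition of Lemma A.4.

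*Step 3: Disagreement at each transfer level.* Fix $l_+\in\Lambda_n(G_+)$ and $l_-\in[0,1]$. Let $s$ be one of the $cn$ noise levels in the definition of $\Lambda_n(G_+)$. For each $t\in[0,\bar t]$, there is a unique $\xi(t)\in[-x_0,x_0]$ with $g_+(t\mid\xi(t),s)=l_+$. It is monotone in $t$, hence measurable. Put
$$d(t):=g_-(t\mid\xi(t),s)-l_-.$$
Consider $x=\xi(t)-v\operatorname{sgn}d(t)$ with $0<v\le|d(t)|/(2L)$. By Lemma A.2(ii), $g_--l_-$ has the sign of $d(t)$ there and modulus at least $v$. The same lemma shows that $g_+-l_+$ has the opposite sign and modulus at least $cv$. Integrating over $v$ and $t$ gives
$$\Gamma(l_+,l_-,s)\ge c\|d\|_2^2, \tag{9}$$
where norms are now over $[0,\bar t]$.

*Step 4: No cutoff removes the disagreement.* Let $D(t):=(g_+-g_-)(t\mid\xi(t),s)$, so that $D=l_+-l_--d$. Bayes' formula gives
$$
\begin{aligned}
f_{G_+,s}(\xi)D(t)&=\int\big(\psi_t(u)-g_-(t\mid\xi,s)\big)\phi_s(\xi-u)\,d(G_+-G_-)(u)\\
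&=2\kappa\,\phi_s(\xi-y)\sum_{j\ge0}\beta_j(\xi,s)\,T(u^j\nu)(t)+O(2^{-k}).
\end{aligned}
$$
The error term uses $|\int u^jd\nu|\le a^j\mathbf 1\{j\ge k\}$. The sum vanishes for $t>t_1$. By (8) and the choice of $a$, its norm is at least $\Omega_k/2-\Omega_k/4$. Therefore
$$\|D\|_2\ge c\,\Omega_k-C2^{-k},\qquad |D|\le C2^{-k}\ \text{ on }(t_1,\bar t].$$

The second inequality implies $|l_+-l_-|\le C\|d\|_2+C2^{-k}$. Hence $\|D\|_2\le C\|d\|_2+C2^{-k}$, and the first inequality gives
$$\|d\|_2\ge c\,\Omega_k-C2^{-k}\ge c'\,\Omega_{4k_n}.$$
The last step uses $k\ge3k_n$ and $\Omega_k\ge\Omega_{4k_n}\ge e^{-o(k_n)}$. Combine this with (9) and Lemma A.4. The term $n^{-1/5}$ is negligible for the same reason. ∎

For the next lemma, fix a real, even Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\nu_\infty:=\delta_0-\chi(u)\,du$.

**Lemma A.6 (A perturbation with vanishing moments).** *Fix $a\in(0,M]$ and put $N:=8k/a$. There are signed measures $\nu_k$ on $[-a,a]$ with the following properties.*

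*(i) $\|\nu_k\|\le C$, and $\nu_k$ annihilates polynomials of degree at most $k$.*

*(ii) For every measurable $\psi$ with $|\psi|\le1$, there is a polynomial $q$ of degree at most $Ck$ such that, uniformly for $|v|\le M$,*
$$\int\psi(v+u)\,d\nu_k(u)=\psi(v)-q(v)+O(2^{-k}).$$

*(iii) The image of $\nu_k$ under $u\mapsto Nu$ converges to $\nu_\infty$ in total variation with any polynomial weight. The positive part of $\nu_\infty$ has mass on $(1,\infty)$. For every $\beta>0$, the function $v\mapsto\int(v+u)_+^\beta\,d\nu_\infty(u)$ does not vanish identically on any half-line $(v_0,\infty)$.*

*Proof.* Define the kernel
$$K(u):=N\chi(Nu)\left(\frac{\sin(4u/a)}{4u/a}\right)^k.$$
The last factor is the characteristic function of a probability law on $[-N/2,N/2]$. The Fourier transform of $K$ thus equals one near zero and vanishes outside $[-3N,3N]$. In particular, $\int Kp=p(0)$ for every polynomial $p$.

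If $\deg p\le k$ and $|p|\le1$ on $[-a,a]$, then (4) gives $|p(u)|\le(2|u|/a)^k$ for $|u|>a$. Hence $\int_{|u|>a}|Kp|\le\|\chi\|_12^{-k}$. By the Hahn–Banach and Riesz theorems, some measure $\rho$ on $[-a,a]$ with $\|\rho\|\le\|\chi\|_12^{-k}$ satisfies $\int p\,d\rho=\int_{|u|>a}Kp$ whenever $\deg p\le k$. Then
$$\nu_k:=\delta_0-K(u)\mathbf 1\{|u|\le a\}\,du-\rho$$
satisfies (i).

For (ii), the integral equals $\psi(v)-(\psi*K)(v)+O(2^{-k})$. The function $\psi*K$ is bounded and has spectrum in $[-3N,3N]$. Bernstein's inequality bounds its $j$-th derivative by $\|\chi\|_1(3N)^j$. Its Taylor polynomial of degree $\lceil6eMN\rceil$ therefore has error $O(2^{-k})$ on $[-M,M]$.

For (iii), the rescaled density of $K$ converges pointwise to $\chi$ and is dominated by $|\chi|$. The rescaled $\rho$ has norm $O(2^{-k})$ and support in $[-8k,8k]$. This proves convergence.

If $\chi$ were nonnegative on $(1,\infty)$, its high even moments would be positive, since it is even, entire, and nonzero. All of its moments of positive order vanish, so $\chi$ is negative somewhere on $(1,\infty)$.

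Finally, $F(v):=\int_0^\infty u^\beta\chi(u-v)\,du$ is entire and tends to zero as $v\to-\infty$. If the last claim failed, analyticity would give $F(v)=v^\beta$ for all $v>0$. Then $\beta$ would be an integer and $F(v)=v^\beta$ everywhere, a contradiction. ∎

**Lemma A.7 (Approximation errors).** *Fix $y\in(0,z]$.*

*(i) Every poverty measure satisfies $E_k(y)\ge e^{-o(k)}$.*

*(ii) If $\ell(u)\propto u_+^\alpha$ with $\alpha\ge1$, then $E_k(y)^2\asymp k^{1-2\alpha}$.*

*Proof.* Both facts are classical, and I include short proofs.

For (i), let $p$ attain $E_k(y)$ and fix $0<d\le y/2$. Since $\psi$ vanishes on $[-M,0]$, we have $\|p\|_{L^2[-M,0]}\le E_k(y)$. By (4), $|p|\le C(k+1)e^{Ck\sqrt d}E_k(y)$ on $[0,2d]$, with $C$ independent of $d$. Therefore
$$0<\sqrt d\,\psi(d)\le\|\psi\|_{L^2[d,2d]}\le C(k+1)e^{Ck\sqrt d}E_k(y).$$
It follows that $\liminf_kk^{-1}\log E_k(y)\ge-C\sqrt d$. Now let $d\downarrow0$.

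For (ii), map $[-M,y]$ onto $[-1,1]$, sending zero to $u_0=\cos\vartheta$ with $0<\vartheta<\pi$. Bateman's integral formula for the Legendre polynomials $P_j$ reads
$$\int_{u_0}^1(u-u_0)^{\alpha-1}P_j(u)\,du=\frac{j!\,(1-u_0)^\alpha}{\alpha(\alpha+1)\cdots(\alpha+j)}\,P_j^{(\alpha,-\alpha)}(u_0).$$
Darboux's formula (Szegő, 1975, Theorem 8.21.8) gives
$$P_j^{(\alpha,-\alpha)}(\cos\vartheta)=c\,j^{-1/2}\cos(j\vartheta+\vartheta_0)+O(j^{-3/2})$$
for a fixed phase $\vartheta_0$. The orthonormal Legendre coefficients of $\psi$ are thus $c\,j^{-\alpha}\{\cos(j\vartheta+\vartheta_0)+O(1/j)\}$. Because $0<\vartheta<\pi$, the squares of any two consecutive cosines have a sum bounded away from zero. Parseval's identity gives $E_k(y)^2\asymp\sum_{j>k}j^{-2\alpha}\asymp k^{1-2\alpha}$. ∎
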